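# Statistical and polynomial-time risk bounds for group-analysis sparse denoising on graphs, and a conditional gap between them

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the denoising of a signal with $G$ channels on a connected graph with $N$ vertices, in white Gaussian noise of known variance $\sigma^2$. The signal is compared with piecewise constant ones having $k$ regions and $s$ boundary edges, so that $s$ is the group-analysis sparsity of the gradient. Exponential weighting over all partitions has a remainder of order $\sigma^2(kG+s\ln N)$. We construct an exponentially weighted aggregate that runs in polynomial time, knows neither $k$ nor $s$, and satisfies a sharp oracle inequality with a remainder of order $\sigma^2\big(kG+(s+1)\sqrt{G\ln N}+s\ln N\big)$.

We then show that the factor $\sqrt G$ cannot be removed if the partite hypergraph planted clique conjecture holds. On the square grid, with $G$ a power of $N$ and $8\le 4k\le s\le N$, no polynomial-time estimator improves on $\sigma^2\min(s,\sqrt{kN})\sqrt G$ by a power of $N$. Under the conjecture, this determines the best polynomial-time rate up to a factor $N^{o(1)}$ when $s\le\sqrt{kN}$ or $k$ is bounded. For two-region images with $s=G=\sqrt N$, that rate is $N^{3/4}$, whereas the minimax rate is $N^{1/2}$ up to a logarithm.

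*Key words:* exponential weighted aggregation, group-analysis sparsity, sharp oracle inequality, multichannel image denoising, computational lower bound, hypergraph planted clique

*AMS subject classifications.* 62G08, 62C20, 68Q17

## 1. Introduction

### 1.1. Problem statement

Let $(V,E)$ be a connected graph with $N\ge2$ vertices. We observe

$$Y_i=f_i+\xi_i,\qquad i\in V, \tag{1.1}$$

where the $f_i\in\mathbb R^G$ are unknown, the $\xi_i$ are independent $\mathcal N(0,\sigma^2\mathbf I_G)$, and $\sigma$ is known. The main example is an image with $G$ spectral bands, for which the graph is the $\sqrt N\times\sqrt N$ grid.

The analysis operator is the gradient $D^\top\theta=(\theta_i-\theta_j)_{\{i,j\}\in E}$, with one group of size $G$ per edge. The number of active groups,

$$s(\theta)=\|D^\top\theta\|_{0,\mathcal G}=\operatorname{Card}\{\{i,j\}\in E:\theta_i\ne\theta_j\},$$

is the length of the boundary of $\theta$. Deleting the boundary edges leaves $k(\theta)$ connected components, called regions. The signals that are constant on these regions form a subspace of dimension $k(\theta)G$. On a tree, $k(\theta)=s(\theta)+1$. On a grid the operator is redundant, and two regions can have a very long boundary.

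Luu, Fadili and Chesneau [20] introduced an exponentially weighted aggregate (EWA) for group-analysis sparsity and proposed to compute it by Langevin Monte-Carlo. They left open the removal of their frame assumption and the derivation of quantitative guarantees for the algorithm. Behind both problems lies a more basic question. How small can the remainder be for a redundant operator, and how much of this can be achieved in polynomial time?

We address this question for the gradient, their main example of a redundant operator, with the identity design. Up to logarithms, earlier sparse oracle inequalities charge $G$ per boundary edge. Once each region has paid for its value, the statistical cost of an edge is only $1$. We find that its cost in polynomial time is $\sqrt G$, the lower bound being conditional.

### 1.2. Overview of previous work

#### 1.2.1. Oracle inequalities and exponential weighting

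An estimator $\widehat f$ satisfies a sharp oracle inequality with remainder $\Delta$ if, for every $f$,

$$\mathbb E\|\widehat f-f\|^2\le\inf_\theta\big\{\|\theta-f\|^2+\Delta(\theta)\big\}. \tag{1.2}$$

EWA yields such bounds for fixed dictionaries [11] and for projection estimators [18]. Group sparsity and fused sparsity are treated in [25]. In [20, Corollary 5.3], the operator is invertible and the exponent of the prior exceeds $G$, so the remainder is of order $\sigma^2 s(\theta)G$ times a logarithm. For redundant operators, sparsity and dimension are different measures of complexity [14].

#### 1.2.2. Piecewise constant signals on graphs

For $G=1$, total variation denoising is analyzed in [16, 22]. Fan and Guan [13] obtain in polynomial time a remainder of order $\sigma^2s\ln N$, with a leading constant larger than one. Applied channel by channel, their bound becomes $\sigma^2sG\ln N$. Convex methods for several channels are proposed in [7, 15].

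Two other lines of work inform our estimator. For sparse low-rank matrices, rows can be detected from their norms when their energy exceeds about $\sqrt G$ [17, 28]. Blanchard, Fermanian and Marienwald [6] estimate many high-dimensional means by data-driven convex combinations, with a remainder smaller than the naive risk by the square root of the dimension. This is the closest precedent for our dictionary, which also resembles non-local means [10]. We know of no earlier polynomial-time oracle inequality for (1.1) in which the term linear in $G$ counts regions rather than boundary edges.

#### 1.2.3. Computational lower bounds

In sparse regression, the known hardness comes from an ill-conditioned design [29]. With white noise and no design, gaps are known for sparse principal components [5], submatrices [9, 21] and clustering [12]. Principal components supported on a path were introduced in [2], and their hardness on layered graphs is studied in [27].

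If regions were not required to be connected, our problem would contain submatrix detection. The difficulty is to hide a *connected* region with a *short* boundary in the *plane*. We use random curves that fluctuate at many scales. Such curves go back to the unpredictable paths of [4], which were used for detection bounds in [1]. Our curves have an additional algebraic property that makes a reduction possible.

### 1.3. Contributions

- We construct an EWA that is computable in polynomial time on every connected graph. It satisfies (1.2) with a remainder of order $\sigma^2\big(kG+(s+1)\sqrt{G\ln N}+s\ln N\big)$ (Theorem 5.1). Up to logarithms, this improves on $sG$ by a factor as large as $\sqrt G$.
- Assuming the partite hypergraph planted clique conjecture, we prove a polynomial-time lower bound on the square grid (Theorem 6.1). It holds for exactly piecewise constant images, already with two regions, when $G$ is a power of $N$.
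- Under that conjecture, these bounds and a spectral variant (Corollary 5.1) determine the polynomial-time rate up to $N^{o(1)}$ when $s\le\sqrt{kN}$ or $k$ is bounded (Corollary 6.1). Where this rate exceeds the minimax rate by a power of $N$, no rate-optimal EWA can be computed in polynomial time, whatever the prior and the sampler (Corollary 6.2).

### 1.4. Paper organization

Section 2 fixes the notation. Section 3 recalls the PAC-Bayesian bounds and derives the statistical benchmark. Section 4 defines the estimator, and Section 5 states its oracle inequality. Section 6 contains the computational lower bound. Section 7 concludes, and all proofs are in Section 8.

## 2. Notations and Preliminaries

**Signals.** A signal is an $N\times G$ matrix with rows indexed by $V$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. Dividing our risks by $NG$ gives the normalization of [20]. For $I\subset V$, $\bar\theta_I$ is the average of the rows of $\theta$ indexed by $I$. The number of distinct rows of $\theta$ is $k_0(\theta)\le k(\theta)$. We set

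$$\mathcal F(k,s)=\{\theta:\ k(\theta)\le k,\ s(\theta)\le s\},\qquad \mathcal R(\widehat f;k,s)=\sup_{f\in\mathcal F(k,s)}\mathbb E\|\widehat f-f\|^2 .$$

Estimators may be randomized. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Ordering of the vertices.** We number the vertices $1,\dots,N$ in the order in which a depth-first search of a spanning tree first visits them. An *interval* is a non-empty set of consecutive vertices. The *runs* of $\theta$ are the maximal intervals on which it is constant.

**Lemma 2.1** ([22]). *Every signal $\theta$ has at most $2s(\theta)+1$ runs.*

**Lemma 2.2** (Sample cloning [23]). *For each integer $q\ge2$, one can generate from $Y$ independent observations $Y^{(1)},\dots,Y^{(q)}$, each following (1.1) with variance $q\sigma^2$.*

**Computation.** Algorithms are randomized Turing machines that read the data to finite precision. Polynomial time refers to $N$, $G$ and the number of bits before the binary point. As is customary, we describe algorithms in real arithmetic, since rounding errors can be made exponentially small. See [21] for the discretization of Gaussian reductions.

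## 3. PAC-Bayesian type oracle inequalities

We use two classical bounds. In both, $Y$ is Gaussian with mean $f$ and covariance $\sigma^2\mathbf I$, and $\pi$ is a probability on a finite set $\Lambda$.

**Theorem 3.1** ([11, 18]).

(i) *Let $(g_\lambda)_{\lambda\in\Lambda}$ be fixed signals. Let $\widehat f$ be their average with weights proportional to $\pi_\lambda\exp(-\|Y-g_\lambda\|^2/(4\sigma^2))$. Then*
$$\mathbb E\|\widehat f-f\|^2\le\min_\lambda\big\{\|g_\lambda-f\|^2+4\sigma^2\ln(1/\pi_\lambda)\big\}.$$

(ii) *Let $(P_\lambda)_{\lambda\in\Lambda}$ be orthogonal projectors of ranks $d_\lambda$. Let $\widehat f$ be the average of the $P_\lambda Y$ with weights proportional to $\pi_\lambda\exp(-\|Y-P_\lambda Y\|^2/(4\sigma^2)-d_\lambda/2)$. Then*
$$\mathbb E\|\widehat f-f\|^2\le\min_\lambda\big\{\|P_\lambda f-f\|^2+\sigma^2d_\lambda+4\sigma^2\ln(1/\pi_\lambda)\big\}.$$

Let $\Lambda$ be the set of labelings $\lambda:V\to\{1,\dots,N\}$ with $\lambda(1)=1$. Let $P_\lambda$ project onto the signals that are constant on the level sets of $\lambda$. Let $\pi$ be the law of the Markov chain that keeps its label with probability $1-1/N$ and otherwise draws a different label uniformly. We denote by $\widehat f^{\,\rm stat}$ the aggregate of Theorem 3.1(ii). The next two statements are standard in kind and serve as a benchmark.

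**Proposition 3.1.** *The estimator $\widehat f^{\,\rm stat}$ satisfies (1.2) with $\Delta(\theta)=\sigma^2\big(k_0(\theta)G+16\,s(\theta)\ln N+4\big)$.*

**Proposition 3.2.** *On the square grid, if $8\le4k\le s\le N$, every estimator satisfies $\mathcal R(\widehat f;k,s)\ge c\,\sigma^2(kG+s)$.*

The minimax rate on the grid is therefore $\sigma^2(kG+s)$ up to a logarithm. However, $\widehat f^{\,\rm stat}$ is a sum of exponentially many terms, and they do not factor along the ordering.

## 4. EWA estimator

We draw three copies $Y^{(1)},Y^{(2)},Y^{(3)}$ by Lemma 2.2 and write $\varsigma^2=3\sigma^2$ for their variance. The first two copies produce a candidate value for each interval. The third selects among segmentations.

### 4.1. Choice of dictionary

For intervals $I$ and $J$, put $d_{IJ}=\bar Y^{(1)}_J-\bar Y^{(1)}_I$. For each $I$, let $\widehat p^{\,I}$ minimize, over real vectors $p=(p_J)$ indexed by all intervals,

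$$|I|\,\Big\|\bar Y^{(2)}_I-\bar Y^{(1)}_I-\sum_Jp_Jd_{IJ}\Big\|^2+2\varsigma\sqrt{8|I|\ln N}\,\sum_J|p_J|\,\|d_{IJ}\| . \tag{4.1}$$

The value attached to $I$ is

$$\widehat m_I=\bar Y^{(1)}_I+\sum_J\widehat p^{\,I}_J\,d_{IJ}. \tag{4.2}$$

Thus each interval borrows strength from all the others through a Lasso, without any attempt to identify the regions.

A *segmentation* $\mathcal P$ is a partition of $V$ into intervals. The dictionary consists of the signals $g_{\mathcal P}$ that equal $\widehat m_I$ on each $I\in\mathcal P$.

### 4.2. Choice of prior

We take $\pi_{\mathcal P}\propto N^{-|\mathcal P|}$ and define

$$\widehat f^{\,\rm poly}=\sum_{\mathcal P}w_{\mathcal P}\,g_{\mathcal P},\qquad w_{\mathcal P}\propto\pi_{\mathcal P}\exp\Big(-\frac{\|Y^{(3)}-g_{\mathcal P}\|^2}{4\varsigma^2}\Big),\qquad\sum_{\mathcal P}w_{\mathcal P}=1. \tag{4.3}$$

### 4.3. Implementation

There are at most $N^2$ problems (4.1), each a convex program in at most $N^2$ variables. It is enough to compute $\widehat m_I$ within distance $\varsigma/\sqrt{|I|}$; see Section 8.3.

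The sum (4.3) is evaluated by the recursion for product partition models [3]. Put

$$\omega(I)=N^{-1}\exp\Big(-\sum_{i\in I}\|Y^{(3)}_i-\widehat m_I\|^2/(4\varsigma^2)\Big).$$

Starting from $\alpha_0=\beta_N=1$, compute $\alpha_j=\sum_{i<j}\alpha_i\,\omega(]i,j])$ and $\beta_i=\sum_{j>i}\omega(]i,j])\,\beta_j$. The segmentations containing $]i,j]$ have total weight $\alpha_i\,\omega(]i,j])\,\beta_j/\alpha_N$. Row $l$ of $\widehat f^{\,\rm poly}$ is the sum of the $\widehat m_I$ with $I\ni l$, multiplied by these weights. The estimator is thus computed in polynomial time.

## 5. Group-analysis sparse oracle inequality

**Theorem 5.1** (Polynomial-time sharp oracle inequality). *For every connected graph, every $G\ge1$ and every $f$,*

$$\mathbb E\|\widehat f^{\,\rm poly}-f\|^2\le\inf_\theta\Big\{\|\theta-f\|^2+C\sigma^2\Big(k_0(\theta)G+(s(\theta)+1)\sqrt{G\ln N}+s(\theta)\ln N\Big)\Big\}. \tag{5.1}$$

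*One can take $C=192$ when (4.1) is solved exactly.*

**Remark 5.1.**

(i) The bound involves no frame constant, vertex degree, minimal region size or amplitude.

(ii) If $G\le\ln N$, or if the graph is a tree, the remainder is at most of order $\sigma^2(k(\theta)G+(s(\theta)+1)\ln N)$. A gap with the statistical rate therefore requires both large groups and a redundant operator.

When the boundary is very long and there are few regions, it pays to reduce the number of channels first.

**Corollary 5.1.** *For each given $k$, there is a polynomial-time estimator such that, for all $s$,*

$$\mathcal R(\widehat f;k,s)\le C\sigma^2\Big(kG+k\sqrt{NG}+(s+1)\big(\sqrt{k\ln N}+\ln N\big)\Big).$$

## 6. Computational lower bound

### 6.1. Main assumption

Consider a vertex set divided into $dK$ known parts of size $m$. Under $H_0$, each set of $d$ vertices is a hyperedge independently with probability $1/2$. Under $H_1$, one vertex is drawn uniformly from each part. All sets of $d$ drawn vertices are then hyperedges, and the other sets behave as under $H_0$.

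**(C)** *For every fixed $d\ge2$ and $\eta\in\,]0,1[$, with $K=\lfloor m^{1-\eta}\rfloor$, no randomized polynomial-time test of $H_0$ against $H_1$ has both error probabilities tending to $0$ as $m\to\infty$.*

The planted set has size $dK$, which is polynomially smaller than the square root of the number of vertices. Assumption (C) is a weak form of the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler [8], who give low-degree and statistical query evidence for it. See also [19]. It is not known to follow from the ordinary planted clique conjecture.

### 6.2. Main result

In the rest of this section, the graph is the square grid and $N$ tends to infinity along the squares. We fix $\gamma>0$ and put $G=\lfloor N^\gamma\rfloor$. The integers $k=k_N$ and $s=s_N$ are computable in time polynomial in $N$ and satisfy $8\le4k\le s\le N$. We write

$$s_*=\min\big(s,\sqrt{kN}\big).$$

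**Theorem 6.1.** *Assume (C) and let $\varepsilon>0$. No polynomial-time estimator satisfies*

$$\mathcal R(\widehat f;k,s)\le\sigma^2N^{-\varepsilon}s_*\sqrt G$$

*for all large $N$.*

The heart of the proof is a linear map of small norm that turns a planted clique into a connected planar curve. Let $\mathcal X=\{1,\dots,K\}\times\{0,\dots,m-1\}$. For $z\in\{0,\dots,m-1\}^K$, let $e_z\in\mathbb R^{\mathcal X}$ be the indicator of $\{(v,z_v):1\le v\le K\}$.

**Lemma 6.1** (Planted curves). *Fix an integer $r\ge2$, let $m$ be large enough depending on $r$, and put $K=\lfloor m^{1-1/r}\rfloor$. Let $\ell$ be an integer with $3(r+1)\le\ell\le m^r$, and let $Q=\{0,\dots,\ell-1\}^2$. In time polynomial in $m$, one can compute a linear map $M:(\mathbb R^{\mathcal X})^{\otimes r}\to\mathbb R^Q$ with the following properties.*

(i) *For all $z^1,\dots,z^r$, the vector $M(e_{z^1}\otimes\dots\otimes e_{z^r})$ is the indicator of a connected set $A\subset Q$. This set meets every column of $Q$ in exactly $r+1$ consecutive pixels.*

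(ii) $\|M\|_{\rm op}\le m^3/2$.

The exponent in (ii) does not depend on $r$, while $\ell$ may be as large as $m^r$. The loss in the reduction is therefore an arbitrarily small power of $N$.

### 6.3. Consequences

**Corollary 6.1.** *Suppose that $s\le\sqrt{kN}$ for all $N$, or that $k$ is bounded. Put*

$$\psi=kG+s+s_*\sqrt G .$$

*Some polynomial-time estimator has $\mathcal R(\widehat f;k,s)\le C\sigma^2\psi\ln N$, where $C$ depends on the bound on $k$ in the second case. Under (C), for every $\varepsilon>0$, no polynomial-time estimator has $\mathcal R(\widehat f;k,s)\le\sigma^2N^{-\varepsilon}\psi$ for all large $N$.*

For $k=2$ and $s=G=\sqrt N$, the bound $sG$ equals $N$. The polynomial-time rate is $N^{3/4}$ and the minimax rate is $N^{1/2}$, up to subpolynomial factors.

**Corollary 6.2.** *Assume (C), and suppose that $s_*\sqrt G\ge N^\varepsilon(kG+s)$ for some $\varepsilon>0$. Let $\widehat f$ be any estimator with $\mathcal R(\widehat f;k,s)\le\sigma^2N^{o(1)}(kG+s)$, for instance $\widehat f^{\,\rm stat}$. Then no polynomial-time algorithm outputs $\widetilde f$ such that*

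$$\sup_{f\in\mathcal F(k,s)}\mathbb E\|\widetilde f-\widehat f\|^2\le\sigma^2N^{o(1)}(kG+s).$$

In particular, if a prior makes EWA rate optimal in this regime, no Langevin scheme can compute that aggregate to statistical accuracy in polynomial time.

## 7. Conclusion

For multichannel denoising with a group-sparse gradient, a boundary edge costs at most a logarithm statistically. In polynomial time it costs about $\sqrt G$, and an explicit EWA achieves this with leading constant one. The optimality of $\sqrt G$ is conditional on (C).

Several questions remain open. Our bounds need not match when $k$ grows polynomially and $s>\sqrt{kN}$. We do not know whether (C) can be replaced by the ordinary planted clique conjecture. Finally, our upper bounds are for the identity design and Gaussian noise of known variance, and the random designs used in the experiments of [20] are not covered.

## 8. Proofs

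### 8.1. Proofs of Section 2

**Proof of Lemma 2.1.** The depth-first walk passes through $1,\dots,N$ in this order and uses each tree edge at most twice. If $\theta_i\ne\theta_{i+1}$, it crosses a boundary edge between its first visits to $i$ and to $i+1$. This can happen for at most $2s(\theta)$ indices. □

**Proof of Lemma 2.2.** Let $Z_1,\dots,Z_q$ be independent copies of the noise, independent of $Y$, with average $\bar Z$. The jointly Gaussian matrices $Y^{(j)}=Y+\sqrt q\,(Z_j-\bar Z)$ are uncorrelated, with mean $f$ and variance $q\sigma^2$. □

### 8.2. Proofs of Section 3

**Proof of Proposition 3.1.** Given $\theta$, choose a labeling $\lambda$ with the same level sets. Then $d_\lambda=k_0(\theta)G$ and $\|P_\lambda f-f\|\le\|\theta-f\|$. By Lemma 2.1 the label changes at most $2s(\theta)$ times, so $\pi_\lambda\ge e^{-1}N^{-4s(\theta)}$. Apply Theorem 3.1(ii). □

**Proof of Proposition 3.2.** Write the grid as $\{1,\dots,n\}^2$, where $n\ge3$.

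Choose $k'=\min(k-1,\lfloor n/2\rfloor^2)\ge4k/9$ pixels whose two coordinates are even. Their complement is connected. The signals supported on them therefore form a subspace of $\mathcal F(k,s)$ of dimension $k'G$, and the minimax risk is at least $\sigma^2k'G$. This proves the claim when $s<40$.

For $s\ge40$, put $\ell=\min(n-1,\lfloor s/20\rfloor)\ge2$ and $t=\min(\lfloor n/3\rfloor,\lfloor s/(20\ell)\rfloor)$. Then $cs\le t\ell\le s/20$. Let $A$ contain

- the pixels $(1,y)$ with $y\le3t$;
- the pixels $(x,3i-2)$ with $x\le\ell$ and $i\le t$;
- each pixel $(x,3i-1)$ with $2\le x\le\ell$ and $i\le t$, independently with probability $1/2$.

The set $A$ is connected. So is its complement, through the rows $3i$ and the last column. The boundary has at most $4|A|\le20t\ell\le s$ edges. Let $f$ equal $\sigma$ on $A$ in the first channel and vanish elsewhere, so that $f\in\mathcal F(2,s)$. Each of the $t(\ell-1)$ random pixels contributes $c\sigma^2$ to the Bayes risk. □

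### 8.3. Proofs of Section 5

We need a version in expectation of the slow-rate bound for the Lasso (see [24]).

**Lemma 8.1.** *Let $y=t+\zeta$ with $\zeta\sim\mathcal N(0,\mathbf I_G)$, and let $d_1,\dots,d_L\in\mathbb R^G$ be fixed. For $\tau>0$, put $v(p)=\sum_jp_jd_j$ and $\Omega(p)=\tau\sum_j|p_j|\,\|d_j\|$. If $\widehat p$ minimizes $\|y-v(p)\|^2+2\Omega(p)$, then for every fixed $p$,*

$$\mathbb E\|v(\widehat p)-t\|^2\le\|v(p)-t\|^2+4\Omega(p)+G\sqrt{6L}\,e^{-\tau^2/4}.$$

*Proof.* Put $\delta=v(\widehat p)-v(p)$. The first-order optimality condition gives

$$\|y-v(\widehat p)\|^2+2\Omega(\widehat p)+\|\delta\|^2\le\|y-v(p)\|^2+2\Omega(p).$$

Hence

$$\|v(\widehat p)-t\|^2-\|v(p)-t\|^2\le2\langle\zeta,\delta\rangle-\|\delta\|^2+2\Omega(p)-2\Omega(\widehat p).$$

If $|\langle\zeta,d_j\rangle|\le\tau\|d_j\|$ for all $j$, the right-hand side is at most $4\Omega(p)$. Otherwise it is at most $\|\zeta\|^2+2\Omega(p)$. The second case has probability at most $2Le^{-\tau^2/2}$, and $\mathbb E\|\zeta\|^4\le3G^2$. The Cauchy-Schwarz inequality concludes. □

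**Proof of Theorem 5.1.** By scaling, assume $\varsigma=1$, and put $\tau=\sqrt{8\ln N}$.

*Step 1: one interval.* Condition on $Y^{(1)}$. Apply Lemma 8.1 with

$$y=\sqrt{|I|}\,\big(\bar Y_I^{(2)}-\bar Y_I^{(1)}\big),\qquad t=\sqrt{|I|}\,\big(\bar f_I-\bar Y^{(1)}_I\big),$$

and the at most $N^2$ vectors $\sqrt{|I|}\,d_{IJ}$. Integrating over $Y^{(1)}$, we get for every deterministic $p$

$$|I|\,\mathbb E\|\widehat m_I-\bar f_I\|^2\le|I|\,\mathbb E\Big\|\bar Y_I^{(1)}+\sum_Jp_Jd_{IJ}-\bar f_I\Big\|^2+4\tau\sqrt{|I|}\sum_J|p_J|\,\mathbb E\|d_{IJ}\|+\frac{3G}N. \tag{8.1}$$

*Step 2: one level set.* Fix $\theta$, and let $\mathcal P$ be its segmentation into runs. Let $S$ be a level set of $\theta$, made of $b_S$ runs. In this step, sums range over these runs. Put

$$e_S=\sum_I|I|\,\|\bar f_I-\bar f_S\|^2 .$$

We claim that

$$\sum_I|I|\,\mathbb E\|\widehat m_I-\bar f_I\|^2\le e_S+G+32\,b_S\sqrt{G\ln N}+\frac{3Gb_S}{N}. \tag{8.2}$$

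If $e_S\ge b_SG$, take $p=0$ in (8.1). The first terms add up to $b_SG\le e_S$, and (8.2) follows.

If $e_S<b_SG$, take $p_J=|J|/|S|$ for the runs $J$ of $S$, and $p_J=0$ otherwise. Then $\bar Y_I^{(1)}+\sum_Jp_Jd_{IJ}=\bar Y^{(1)}_S$, so the first terms of (8.1) add up to $e_S+G$. To bound the second terms, let

$$a_I^2=\mathbb E\|\bar Y_I^{(1)}-\bar f_S\|^2=\|\bar f_I-\bar f_S\|^2+G/|I| .$$

We have $\mathbb E\|d_{IJ}\|\le a_I+a_J$ and $\sum_I|I|a_I^2=e_S+b_SG\le2b_SG$. By the Cauchy-Schwarz inequality,

$$\sum_I\sqrt{|I|}\,a_I\le b_S\sqrt{2G},\qquad\Big(\sum_I\sqrt{|I|}\Big)\Big(\sum_Jp_Ja_J\Big)\le\sqrt{b_S|S|}\,\sqrt{\frac{2b_SG}{|S|}}=b_S\sqrt{2G}.$$

The second terms thus add up to at most $8\tau b_S\sqrt{2G}=32\,b_S\sqrt{G\ln N}$. This proves (8.2).

*Step 3: aggregation.* By Pythagoras' theorem,

$$\|g_{\mathcal P}-f\|^2=\sum_{I\in\mathcal P}\sum_{i\in I}\|f_i-\bar f_I\|^2+\sum_{I\in\mathcal P}|I|\,\|\widehat m_I-\bar f_I\|^2$$

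and

$$\sum_{I\in\mathcal P}\sum_{i\in I}\|f_i-\bar f_I\|^2+\sum_Se_S=\sum_S\sum_{i\in S}\|f_i-\bar f_S\|^2\le\|\theta-f\|^2 .$$

Sum (8.2) over the $k_0(\theta)$ level sets, using $\sum_Sb_S=|\mathcal P|\le N$. This gives

$$\mathbb E\|g_{\mathcal P}-f\|^2\le\|\theta-f\|^2+(k_0(\theta)+3)G+32|\mathcal P|\sqrt{G\ln N}.$$

Since $\sum_{\mathcal P'}N^{1-|\mathcal P'|}=(1+1/N)^{N-1}\le e$, we have $\ln(1/\pi_{\mathcal P})\le1+(|\mathcal P|-1)\ln N$. Apply Theorem 3.1(i) to $Y^{(3)}$, conditionally on the first two copies. By Lemma 2.1, and after restoring the variance $3\sigma^2$, the remainder is at most

$$3\sigma^2\Big((k_0(\theta)+3)G+32(2s(\theta)+1)\sqrt{G\ln N}+8s(\theta)\ln N+4\Big).$$

This proves (5.1).

*Inexact solutions.* Taking $p=0$ in (8.1) shows that $|I|\,\mathbb E\|\widehat m_I-\bar f_I\|^2\le3G$. Moving $\widehat m_I$ by at most $|I|^{-1/2}$ therefore increases this quantity by at most $2\sqrt{3G}+1$. Summed over the runs, this changes only the constant $C$. □

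**Proof of Corollary 5.1.** Draw two copies by Lemma 2.2 and scale them to unit variance. Write $Y^{(1)}=f+\Xi$ and $k'=\min(k,G)$. Let $U\in\mathbb R^{G\times k'}$ contain orthonormal leading eigenvectors of $Y^{(1)\top}Y^{(1)}$, and put $\widehat P=UU^\top$.

For $f\in\mathcal F(k,s)$, the rank of $f$ is at most $k'$. Choose an orthogonal projector $P$ of rank $k'$ with $fP=f$. Expanding the inequality $\langle Y^{(1)\top}Y^{(1)},\widehat P-P\rangle\ge0$ gives, with $\Delta=f(\mathbf I-\widehat P)$,

$$\|\Delta\|^2\le-2\langle\Xi,\Delta\rangle+\langle\Xi^\top\Xi-N\mathbf I,\widehat P-P\rangle\le2\|\Pi\Xi\|\,\|\Delta\|+2k\,\|\Xi^\top\Xi-N\mathbf I\|_{\rm op}.$$

Here $\Pi$ is the projector onto the column space of $f$. We have $\mathbb E\|\Pi\Xi\|^2\le kG$. Moreover, $\mathbb E\|\Xi^\top\Xi-N\mathbf I\|_{\rm op}\le C(\sqrt{NG}+G)$ by [26, Theorem 4.6.1]. Hence $\mathbb E\|\Delta\|^2\le Ck(G+\sqrt{NG})$.

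Given $U$, the matrix $Y^{(2)}U$ follows (1.1) with $k'$ channels and mean $fU$. This mean has at most $k$ distinct rows and at most $s$ boundary edges. Let $\widehat g$ be the estimator of Theorem 5.1 applied to $Y^{(2)}U$, and output $\widehat gU^\top$. Its squared error is $\|\widehat g-fU\|^2+\|\Delta\|^2$, and the claim follows from (5.1). □

### 8.4. Proofs of Section 6

#### 8.4.1. Proof of Lemma 6.1

*Step 1: a tree of intervals.* In this proof, intervals are half-open intervals of the real line. For $I=[\alpha,\beta[$, let $|I|=\beta-\alpha$ and $\tau_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$.

For each integer $t\ge2$ such that $w=2^{-t}|I|\ge m^2$, cut each of the two sets

$$[\alpha+w,\alpha+2w[,\qquad[\beta-2w,\beta-w[$$

into $m$ intervals of equal length. All the intervals so obtained are the *children* of $I$. Start from the root $[0,\ell[$, of depth $1$, and iterate. The construction has the following properties.

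(a) The children of $I$ are disjoint, and their lengths lie in $[m,|I|/m]$. Since $\ell\le m^r$, all depths are at most $r$.

(b) If $x$ lies in a child $J$ of $I$, then $\tau_I(x)\ge m^2$ and $\tau_J(x)\le\tau_I(x)/(2m)$.

(c) An interval $I$ has at most $2mr\log_2m$ children. At most $4m^2$ integers of $I$ lie in none of them.

Give the root the label $v=1$. Label the children of each interval cyclically by $1,\dots,K$.

For an integer $x\in[0,\ell[$, let $I_1\supset\dots\supset I_j$ be the intervals of the tree that contain it. The *type* of $x$ is the sequence $(v_1,\dots,v_j)$ of their labels. By (c), an interval has at most $3r(m/K)\log_2m$ children with a given label. Hence the number of integers of a given type is at most

$$\nu=4m^2\big(3r(m/K)\log_2m\big)^r. \tag{8.3}$$

*Step 2: the curves.* For $a\in\{0,\dots,m-1\}^j$, put

$$h_x(a)=\sum_{i=1}^j\frac{a_i}m\,\tau_{I_i}(x),\qquad S_x(a)=\{\lfloor h_x(a)\rfloor,\dots,\lfloor h_x(a)\rfloor+r\}.$$

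By (b), $0\le h_x(a)\le2\ell/3$. Since $\ell\ge3(r+1)$, we have $S_x(a)\subset\{0,\dots,\ell-1\}$.

Given $z^1,\dots,z^r$, let $a(x)=(z^1_{v_1},\dots,z^j_{v_j})$, and define

$$A=\{(x,y)\in Q:\ y\in S_x(a(x))\}.$$

The height $h_x(a(x))$ is the value at $x$ of the function

$$\sum_{i=1}^r\ \sum_{I\text{ of depth }i}\frac{z^i_{v(I)}}m\,\tau_I .$$

Each inner sum is $1$-Lipschitz, because the intervals of a given depth are disjoint. The integer parts of the heights in adjacent columns therefore differ by at most $r$. The corresponding segments share a row, so $A$ is connected.

We next bound the number of $a$ for which $S_x(a)$ contains a given $y$. Suppose that $a\neq a'$ and $a_j=a'_j$, and let $i<j$ be the first index at which they differ. By (b),

$$|h_x(a)-h_x(a')|\ge\frac{\tau_{I_i}(x)}m-\frac{m-1}m\cdot\frac{\tau_{I_i}(x)}{2m-1}\ge\frac{\tau_{I_i}(x)}{2m}\ge1 .$$

So, for each value of $a_j$, the integers $\lfloor h_x(a)\rfloor$ are distinct. Consequently,

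$$\operatorname{Card}\{a:\ y\in S_x(a)\}\le m(r+1). \tag{8.4}$$

*Step 3: the linear map.* Let $(u_{v,a})_{(v,a)\in\mathcal X}$ be the canonical basis of $\mathbb R^{\mathcal X}$. Let $o\in\mathbb R^{\mathcal X}$ have all its entries equal to $1/K$. Then $\langle o,e_z\rangle=1$ for every $z$, and $\|o\|^2=m/K$. For $x$ of type $(v_1,\dots,v_j)$, put

$$t_{x,a}=u_{v_1,a_1}\otimes\dots\otimes u_{v_j,a_j}\otimes o^{\otimes(r-j)},\qquad (MT)_{(x,y)}=\sum_{a:\ y\in S_x(a)}\langle t_{x,a},T\rangle .$$

The product $\langle t_{x,a},e_{z^1}\otimes\dots\otimes e_{z^r}\rangle$ equals $1$ if $a=a(x)$ and $0$ otherwise. This proves (i). All the objects above have size polynomial in $m$.

By (8.4), the Cauchy-Schwarz inequality and $|S_x(a)|=r+1$,

$$\|MT\|^2\le m(r+1)^2\sum_{x,a}\langle t_{x,a},T\rangle^2 .$$

For fixed $j$, the tensors associated with distinct pairs (type, $a$) are orthogonal. Their squared norms are at most $(m/K)^r$. By (8.3), each of them occurs for at most $\nu$ columns $x$. Bessel's inequality, summed over $j\le r$, gives

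$$\|M\|_{\rm op}^2\le m(r+1)^2\,r\,\nu\,(m/K)^r .$$

Since $(m/K)^r\le2^rm$, the right-hand side is at most $C_r\,m^5(\ln m)^r$, where $C_r$ depends only on $r$. This proves (ii) for large $m$. □

#### 8.4.2. Proof of Theorem 6.1

We may assume $\sigma=1$. Suppose that a polynomial-time estimator $\widehat f$ has $R:=\mathcal R(\widehat f;k,s)\le N^{-\varepsilon}s_*\sqrt G$ for all large $N$. We construct a test that contradicts (C).

*Step 1: parameters.* Fix an integer $r\ge\max(2,(8+\gamma)/\varepsilon)$, and put $r'=\lfloor\gamma r\rfloor$ and $d=r+r'$. For large $m$, set

$$N=m^{2r},\qquad K=\lfloor m^{1-1/r}\rfloor,\qquad\ell=\Big\lfloor\frac{s_*}{4(r+1)k}\Big\rfloor,\qquad\rho=\frac1{\ln m}.$$

Proposition 3.2 gives $R\ge ckG$. Hence $s_*/k\ge cN^\varepsilon$ and $\ell\to\infty$. Also $\ell\le m^r$, so Lemma 6.1 applies.

We have $\ell+2\le\sqrt{N/k}/4$ for large $m$. The grid therefore contains $k-1$ disjoint squares of side $\ell+2$. Removing the outer ring of pixels from each leaves $k-1$ copies of $Q$, which we call *boxes*. The complement of the boxes is connected.

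Since $|\mathcal X|^{r'}\le m^{2r'}\le N^\gamma$, we may identify $\mathcal X^{r'}$ with a subset of the $G$ channels. Moreover,

$$K^{r'}\ge2^{-r'}m^{\gamma r-1-\gamma}\ge2^{-r'}m^{-1-\gamma}\sqrt G .$$

Put $\mathcal E=(r+1)\ell K^{r'}\rho^2/(2m^6)$. For large $m$,

$$(k-1)\,\mathcal E\ge m^{-8-\gamma}s_*\sqrt G\ge N^{-\varepsilon/2}s_*\sqrt G\ge N^{\varepsilon/2}R. \tag{8.5}$$

In particular, $\mathcal E\to\infty$.

*Step 2: from the hypergraph to a Gaussian tensor.* Take an instance of the testing problem with parameters $d,K,m$. Name its vertices $(i,v,a)$, with $1\le i\le d$ and $(v,a)\in\mathcal X$, so that $(i,v)$ indexes the parts. Under $H_1$, the planted vertices are $(i,v,z^i_v)$, where $z=(z^1,\dots,z^d)$ is uniform.

To each element $((v_1,a_1),\dots,(v_d,a_d))$ of $\mathcal X^d$, attach the bit indicating whether $\{(i,v_i,a_i):i\le d\}$ is a hyperedge. Under $H_0$, these bits are independent and fair. Under $H_1$ and given $z$, they equal $1$ on the support of $e_{z^1}\otimes\dots\otimes e_{z^d}$, and are independent and fair elsewhere.

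We convert the bits into Gaussian variables by the device of [9, 21]. Let $\mathbb Q_1$ be $\mathcal N(\rho,1)$ conditioned on $]-\infty,1/(2\rho)]$. For large $m$, its density with respect to $\mathcal N(0,1)$ is at most $2$. Hence $\mathbb Q_0=2\,\mathcal N(0,1)-\mathbb Q_1$ is a probability measure. Both laws can be sampled by rejection. Replace each bit $b$ by an independent draw from $\mathbb Q_b$, and call the resulting tensor $T$.

A fair bit yields exactly $\mathcal N(0,1)$. The total variation distance between $\mathbb Q_1$ and $\mathcal N(\rho,1)$ is at most $e^{-1/(32\rho^2)}$, and $K^de^{-1/(32\rho^2)}\to0$. Thus $T$ is standard Gaussian under $H_0$. Under $H_1$, at the cost of $o(1)$ in the error probability, we may assume that given $z$,

$$T\sim\mathcal N\big(\rho\,e_{z^1}\otimes\dots\otimes e_{z^d},\ \mathbf I\big).$$

*Step 3: from the tensor to one box.* View $T$ as a matrix with rows indexed by $\mathcal X^r$ and columns indexed by $\mathcal X^{r'}$. With a fresh standard Gaussian matrix $Z$, form

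$$W=m^{-3}MT+(\mathbf I-m^{-6}MM^\top)^{1/2}Z .$$

The square root exists by Lemma 6.1(ii). Fill the remaining channels of $W$ with independent standard Gaussian entries. With another fresh standard Gaussian matrix $Z'$, put $W_\pm=(W\pm Z')/\sqrt2$.

Under $H_0$, the matrices $W_+$ and $W_-$ are independent and standard Gaussian. Under $H_1$ and given $z$, they are independent Gaussian matrices with identity covariance. By Lemma 6.1(i), their common mean is

$$\Theta(z)=\frac{\rho}{\sqrt2\,m^3}\,\mathbf 1_A\,\mu^\top,\qquad\mu=e_{z^{r+1}}\otimes\dots\otimes e_{z^d}.$$

Since $|A|=(r+1)\ell$ and $\|\mu\|^2=K^{r'}$, we have $\|\Theta(z)\|^2=\mathcal E$.

*Step 4: the test.* Choose a box $B$ uniformly at random, and place $W_+$ in it. In every other box, draw a fresh uniform $z'$ and place $\Theta(z')$ plus standard Gaussian noise. Outside the boxes, place standard Gaussian noise. Run $\widehat f$ on this image, and let $\widehat\Theta$ be the restriction of its output to $B$. Reject $H_0$ if

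$$\langle W_-,\widehat\Theta\rangle>\tfrac14\sqrt{\mathcal E}\,\|\widehat\Theta\| .$$

This test runs in time polynomial in $m$.

Under $H_0$, the matrix $W_-$ is standard Gaussian and independent of $\widehat\Theta$. The rejection probability is at most $e^{-\mathcal E/32}\to0$.

Under $H_1$, the image follows (1.1) with a random mean $f$. This mean is a non-zero constant on one connected curve in each box, and is zero elsewhere. A curve meets each column of its box in one segment. Every pixel of the box outside the curve is therefore joined vertically to the outside of the box, and the zero set of $f$ is connected. Hence $f$ has $k$ regions and at most $4(r+1)\ell(k-1)\le s$ boundary edges, that is, $f\in\mathcal F(k,s)$.

The contents of the boxes are independent and identically distributed, whatever the choice of $B$. So $B$ is independent of the pair formed by $f$ and the image. By (8.5),

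$$\mathbb E\|\widehat\Theta-\Theta(z)\|^2\le\frac R{k-1}\le N^{-\varepsilon/2}\mathcal E .$$

With probability tending to one, $\|\widehat\Theta-\Theta(z)\|\le\|\Theta(z)\|/2$. On this event, $\widehat\Theta\ne0$ and $\langle\Theta(z),\widehat\Theta\rangle\ge\frac12\sqrt{\mathcal E}\,\|\widehat\Theta\|$. Finally, $W_--\Theta(z)$ is standard Gaussian and independent of $(z,\widehat\Theta)$. The test therefore rejects with probability at least $1-o(1)-e^{-\mathcal E/32}$.

Both error probabilities tend to zero. This contradicts (C) with this $d$ and $\eta=1/r$. □

#### 8.4.3. Proofs of corollaries

**Proof of Corollary 6.1.** For the upper bound, use Theorem 5.1 when $s\le\sqrt{kN}$. Use Corollary 5.1 when $k$ is bounded and $s>\sqrt{kN}$.

For the lower bound, suppose that $\mathcal R(\widehat f;k,s)\le\sigma^2N^{-\varepsilon}\psi$ for all large $N$. Proposition 3.2 then forces $kG+s\le s_*\sqrt G$ for large $N$. Hence $\mathcal R(\widehat f;k,s)\le2\sigma^2N^{-\varepsilon}s_*\sqrt G$, which contradicts Theorem 6.1 applied with $\varepsilon/2$. □

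**Proof of Corollary 6.2.** By the triangle inequality, such an output would satisfy

$$\mathcal R(\widetilde f;k,s)\le\sigma^2N^{o(1)}(kG+s)\le\sigma^2N^{-\varepsilon/2}s_*\sqrt G$$

for all large $N$. This contradicts Theorem 6.1. The estimator $\widehat f^{\,\rm stat}$ meets the hypothesis by Proposition 3.1. □
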